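# Quantum hypothesis testing at all significance levels with one measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In classical statistics one experiment yields optimal tests at every significance level, and they are summarized by a p-value. In quantum hypothesis testing the optimal measurement depends on the level. We ask which error curves are possible when one measurement on $n$ copies must serve all levels.

For every noncommuting pair of states with finite relative entropy, we determine these curves up to constant factors, on any compact interval of levels. Write $\beta(\varepsilon)$ for the type II error at level $\varepsilon$ and $\beta_n^*(\varepsilon)$ for its optimal value. The only constraint on a convex curve is
$$\int_\varepsilon^1\sqrt{-\beta'(u)}\,du\;\gtrsim\;\sqrt{\beta_n^*(\varepsilon)}.$$
Consequently, serving $m$ equally spaced levels multiplies the type II error by a factor of order $\min\{m,\sqrt n\}$, and reporting a p-value multiplies it by a factor of order $\sqrt n$. Two suitably close levels already cost $\sqrt n/\log n$. For commuting states there is no cost.

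## 1. Introduction

Suppose that $n$ quantum systems are in the state $\rho^{\otimes n}$ (the null hypothesis) or $\sigma^{\otimes n}$ (the alternative). Let $\beta_n^*(\varepsilon)$ be the least type II error among tests whose type I error is at most $\varepsilon$. By the quantum Stein's lemma [6, 11], it decays at the rate of the relative entropy $D=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. Li [8] and Tomamichel and Hayashi [13] found the second order, which involves the relative variance $V=\operatorname{Tr}\rho(\log\rho-\log\sigma)^2-D^2$. In particular, Li's Gram–Schmidt test gives
$$-\log\beta_n^*(\varepsilon)\ge nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(1), \tag{1}$$
where $\Phi$ is the standard normal distribution function. The third order was settled recently, with the converse due to Cheng and Liu [2] and the achievability to Grootveld and Wilde [4]:
$$-\log\beta_n^*(\varepsilon)= nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1). \tag{2}$$
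This has the same form as Strassen's classical expansion [12].

These formulas describe a curve in $\varepsilon$, but the constructions in [4, 8] use a different measurement for each point of it. Classically no such choice arises. The statistician records the likelihood ratio, reports a p-value, and lets each reader choose a level. A quantum experimenter who wants to do the same has to fix the measurement first. How much of the optimal curve can one measurement deliver?

We answer this question up to a bounded term in $\log\beta$. When $\rho$ and $\sigma$ do not commute, the error curves of measurements are characterized by one integral inequality (Theorem 2). It shows that the term $\frac12\log n$ in (2) can be collected only by committing to a level in advance. One measurement attains Li's bound (1) on a whole interval of levels, and no measurement improves on it throughout the interval by more than a constant. Thus (1), although it is not tight for a single level, is the exact third-order answer for p-values. Theorem 8 covers the intermediate cases of two levels and of $m$ levels.

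The distinction between varying the measurement and varying only the classical decision was emphasized by Medlock, Oppenheim, Chuang and Ding [9]. Measurements based on pinching or Schur–Weyl duality [5, 6, 13] do not depend on the level, and pinching attains the first two orders with an $O(\log n)$ remainder. Ji and Regula [7] observed that one sequence of measurements attains both $D(\rho\|\sigma)$ and $D(\sigma\|\rho)$. These results do not resolve the scale at which the obstruction found here appears.

Our achievability proof builds on ideas of [4]. We use their comparison of $\rho^{\otimes n}$ with its largest eigenvalue in each Schur block, their test on a compressed pair of operators, and their method of bounding an overlap by the effect of a spectral shift. We add an estimate for spectral windows of arbitrary finite width, a way to combine many windows, and a random choice of windows that follows a prescribed curve. The optimality proof starts from Li's truncation of the eigenvectors of $\rho^{\otimes n}$ and adds an operator norm bound on the discarded part.

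Section 2 states the main result and Section 3 proves it. Section 4 treats prescribed sets of levels, and Section 5 contains some remarks. Two technical lemmas are proved in the Appendix.

## 2. Error curves of a single measurement

Let $\rho,\sigma$ be states on $\mathbb C^d$. We assume $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and restrict to $\operatorname{supp}\sigma$, so that $\sigma$ has full rank. Logarithms are natural. Put $\rho_n=\rho^{\otimes n}$, $\sigma_n=\sigma^{\otimes n}$, and
$$t_n(\varepsilon)=nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon),\qquad b_n(\varepsilon)=\frac{e^{-t_n(\varepsilon)}}{\sqrt n}.$$
Equation (2) says that $\beta_n^*$ and $b_n$ agree up to constant factors.

A measurement is a finite POVM $M=\{M_k\}$ on the $n$ systems. Its outcome distributions are $p_k=\operatorname{Tr}\rho_nM_k$ and $q_k=\operatorname{Tr}\sigma_nM_k$. A test based on $M$ accepts the null hypothesis with some probability $\pi_k$ when the outcome is $k$.

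**Definition 1.** A *curve* is a convex nonincreasing function $\beta:[0,1]\to[0,\infty)$ with $\beta(1)=0$. Its *tail fidelity* is
$$F_\beta(\varepsilon)=\left(\int_\varepsilon^1\sqrt{-\beta'(u)}\,du\right)^2 .$$
The *error curve* of a measurement $M$ is
$$\beta_M(\varepsilon)=\min\Big\{\sum_k\pi_kq_k:\ \sum_k\pi_kp_k\ge1-\varepsilon,\ 0\le\pi_k\le1\Big\}.$$

By the Neyman–Pearson lemma, $\beta_M$ has slope $-q_k/p_k$ on an interval of length $p_k$, for each outcome with $p_k>0$. Hence the Neyman–Pearson weights at level $\varepsilon$ satisfy
$$\sum_k\pi_kp_k=1-\varepsilon,\qquad \sqrt{F_{\beta_M}(\varepsilon)}=\sum_k\pi_k\sqrt{p_kq_k}. \tag{3}$$
At $\varepsilon=0$ this is the classical fidelity of $p$ and $q$, whose minimum over $M$ is the quantum fidelity [3]. The Neyman–Pearson tests based on $M$ are nested, so $\beta_M$ is the error curve of the best p-value that can be computed from the outcome.

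**Theorem 2.** *Suppose that $\rho\sigma\ne\sigma\rho$. Let $\mathcal I=[\varepsilon_-,\varepsilon_+]$ with $0<\varepsilon_-<\varepsilon_+<1$. There are constants $C$ and $n_0$, depending only on $\rho,\sigma,\mathcal I$, such that the following hold for $n\ge n_0$.*

*Achievability: if a curve $\beta$ satisfies $F_\beta\ge b_n$ on $\mathcal I$, then some measurement $M$ satisfies $\beta_M\le C\beta$ on $\mathcal I$.*

*Optimality: every measurement $M$ satisfies $F_{\beta_M}\ge b_n/C$ on $\mathcal I$.*

The two parts match. Since $F_{c\beta}=cF_\beta$, the optimality part says that $C\beta_M$ satisfies the hypothesis of the achievability part.

To see what the condition means, let $\varepsilon_1<\dots<\varepsilon_m<\varepsilon_{m+1}=1$. The Cauchy–Schwarz inequality on each subinterval gives
$$\sqrt{F_\beta(\varepsilon_1)}\le\sum_{k=1}^m\sqrt{(\varepsilon_{k+1}-\varepsilon_k)\,\beta(\varepsilon_k)}. \tag{4}$$
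With $m=1$ we obtain $\beta_M\ge b_n/C$, which is the converse in (2). With $m=2$ we obtain
$$\delta\,\beta_M(\varepsilon)+\beta_M(\varepsilon+\delta)\ge \frac{b_n(\varepsilon)}{2C}.$$
So if $M$ is optimal within a constant factor at level $\varepsilon$, its type II error stays of the same order over an interval of levels of fixed length. Over that interval the optimal error falls by a factor $e^{-\Theta(\sqrt n)}$. Attaining the third order at one level therefore forfeits the second order at slightly higher levels.

## 3. Proof of main result

Throughout, $C,c>0$ denote constants that depend only on $\rho,\sigma,\mathcal I$ and may change from line to line. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Spectral projectors are written $\{A<s\}$, and so on.

### 3.1. Preparations

Write $\rho=\sum_x\lambda_x|\varphi_x\rangle\langle\varphi_x|$ and $\sigma=\sum_y\mu_y|\chi_y\rangle\langle\chi_y|$. Following [8, 10], consider the random variable that equals $\log(\lambda_x/\mu_y)$ with probability $\lambda_x|\langle\varphi_x|\chi_y\rangle|^2$. Its mean is $D$ and its variance is $V$ [8, Lemma 3]. If $V$ were zero, every $\varphi_x$ with $\lambda_x>0$ would be an eigenvector of $\sigma$, and the states would commute. So $V>0$.

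Let $L_n$ be the sum of $n$ independent copies of this variable. Its law is obtained by applying the same construction to $\rho_n,\sigma_n$, with any choice of eigenbases. Put $\Phi_n(t)=\Phi((t-nD)/\sqrt{nV})$, the inverse function of $t_n$. The Berry–Esseen theorem gives
$$|\Pr\{L_n<t\}-\Phi_n(t)|\le C/\sqrt n\qquad\text{for all }t. \tag{5}$$
We will use that $\Phi_n'\le(2\pi nV)^{-1/2}$ everywhere, and that $\Phi_n'\ge c/\sqrt n$ wherever $\Phi_n$ lies in a fixed compact subset of $(0,1)$.

Since the states do not commute, we can label the eigenvectors of $\sigma$ so that $\mu_1<\mu_2$ and $z=\langle\chi_2|\rho|\chi_1\rangle\neq0$. Define
$$\omega=\log\frac{\mu_2}{\mu_1},\qquad J=\frac1{nz}\sum_{i=1}^n\big(|\chi_1\rangle\langle\chi_2|\big)_i,\qquad K=J-\mathbb 1,$$
where the subscript $i$ indicates the system acted on. Then $[-\log\sigma_n,J]=\omega J$, so $J$ shifts the spectrum of $-\log\sigma_n$ by $\omega$.

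On the other hand, $J$ is close to the identity in the state $\rho_n$. Indeed, $K$ is an average of one-site operators with mean zero. Expand a product $P$ of $k$ factors, each equal to $K$ or $K^*$. A term has zero expectation if some site occurs in it exactly once, and only $O(n^{k/2})$ terms remain. Thus
$$|\operatorname{Tr}\rho_nP|\le C_k\,n^{-k/2}. \tag{6}$$

The first lemma says that a vector which is nearly fixed by a shift must be spread out.

**Lemma 3.** *Let $S$ be Hermitian with $[S,J]=\omega J$, and let $Q=\{s\le S<s+\omega\}$. For every vector or matrix $U$,*
$$\|QU\|_2^2\le\|U\|_2\big(\|KU\|_2+\|K^*U\|_2\big).$$

The second lemma provides a commuting upper bound for $\rho_n$, of the kind used in [4].

**Lemma 4.** *There is an operator $\Lambda\ge\rho_n$, commuting with $\rho_n$, $\sigma_n$ and $J$, such that $Y=\rho_n^{1/4}\Lambda^{3/4}$ satisfies*
$$\operatorname{Tr}Y\le C,\qquad \|GY^{1/2}\|_2\le C/\sqrt n\quad\text{for }G\in\{K,\ K^*,\ |J|-\mathbb 1\}.$$

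Both lemmas are proved in the Appendix.

### 3.2. Proof of the achievability part

All our tests reject the null hypothesis on $\ker\Lambda$, where $\rho_n$ vanishes, so we work on the support of $\Lambda$. Put $R=\rho_n^{1/2}\Lambda^{1/2}$. Then
$$\rho_n\le R\le Y,\qquad Y^2=\Lambda R,\qquad R^2=\Lambda\rho_n .$$

Let $S=\log\Lambda-\log\sigma_n$, which satisfies $[S,J]=\omega J$. For $j\in\mathbb Z$ and $W\subseteq\mathbb Z$, define
$$E_j=\{\omega j\le S<\omega(j+1)\},\qquad E_W=\sum_{j\in W}E_j.$$
We record three facts:
$$\sigma_nE_j\le e^{-\omega j}\Lambda E_j,\qquad \operatorname{Tr}E_jY\le \frac C{\sqrt n},\qquad \operatorname{Tr}\rho_n\{S<t\}\le\Phi_n(t)+\frac C{\sqrt n}. \tag{7}$$
The first holds because $\sigma_n=\Lambda e^{-S}$. The second is Lemma 3 with $U=Y^{1/2}$, combined with Lemma 4. For the third, choose the eigenbases of $\rho_n$ and $\sigma_n$ inside the eigenspaces of $\Lambda$. Since $\rho_n\le\Lambda$, the left side is at most $\Pr\{L_n<t\}$, and (5) applies.

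We first construct a test inside one window of the spectrum of $S$. For $1\le w\le\infty$, write $\bar w=\min\{w,\sqrt n\}$.

**Lemma 5.** *Let $W=\{j\in\mathbb Z:a\le j<a+w\}$, where $a\in\mathbb Z$ and $w$ is a positive integer or $\infty$. There is a projector $T\le E_W$, commuting with $\Lambda$, such that*
$$\operatorname{Tr}R(E_W-T)\le C/\sqrt n,\qquad \operatorname{Tr}\sigma_nT\le Ce^{-\omega a}/\bar w .$$

*Proof.* For $A\subseteq\mathbb Z$, let $\Gamma_A=YE_AY$ and $f(A)=\operatorname{Tr}\Gamma_A^{1/2}=\|E_AY\|_1$. By the Cauchy–Schwarz inequality, Lemma 4 and (7),
$$f(A)\le\|E_AY^{1/2}\|_2\|Y^{1/2}\|_2\le C\sqrt{|A|}\;n^{-1/4}. \tag{8}$$

The function $f$ is nearly invariant under translation. We have $E_{A+1}J=JE_A$, and $|J|$ commutes with $E_A$. Therefore $\|E_{A+1}JY\|_1=\|E_A|J|Y\|_1$, and
$$|f(A+1)-f(A)|\le\|KY\|_1+\|(|J|-\mathbb 1)Y\|_1\le C/\sqrt n. \tag{9}$$
The last step uses $\|GY\|_1\le\|GY^{1/2}\|_2\|Y^{1/2}\|_2$ and Lemma 4.

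For $j\in A$, put $\kappa(j,A)=\operatorname{Tr}\Gamma_{\{j\}}\Gamma_A^{-1/2}$, with the inverse taken on the support. The function $x\mapsto x^{-1/2}$ is operator decreasing, and $\Gamma\mapsto\operatorname{Tr}\Gamma^{1/2}$ is concave. Hence, for $j\in A\subseteq W$,
$$\kappa(j,W)\le\kappa(j,A)\le2\big(f(A)-f(A\setminus\{j\})\big). \tag{10}$$
For the first inequality, add $\eta\mathbb 1$ to $\Gamma_A$ and $\Gamma_W$ and let $\eta\downarrow0$. The second is the tangent inequality at $\Gamma_A$, on its support.

Fix $j\in W$ and let $m=\lceil\bar w/2\rceil$. The set $W$ contains an interval of $m$ integers with $j$ as an endpoint. Let $A_k$ consist of the $k$ integers of this interval nearest to $j$. Then $A_k\setminus\{j\}$ is a translate of $A_{k-1}$ by $\pm1$. Sum (10) over $A=A_1,\dots,A_m$ and use (9). The sum telescopes, giving
$$m\,\kappa(j,W)\le2f(A_m)+Cm/\sqrt n .$$
By (8) and $\bar w\le\sqrt n$,
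$$\kappa(j,W)\le C(\bar w\sqrt n)^{-1/2}. \tag{11}$$

Now define
$$\tilde\rho=E_WRE_W,\qquad \tilde\sigma=\frac{\bar w}{\sqrt n}\,\Lambda\sum_{j\in W}e^{-\omega(j-a)}E_j,\qquad T=\{\tilde\rho-\tilde\sigma>0\}.$$
The inequality of Audenaert et al. [1], valid for any two positive semidefinite matrices, states that
$$\operatorname{Tr}\tilde\rho(\mathbb 1-T)+\operatorname{Tr}\tilde\sigma T\le\operatorname{Tr}\tilde\rho^{1/2}\tilde\sigma^{1/2}.$$
We have $\Lambda\tilde\rho=E_WY^2E_W$, and polar decomposition of $E_WY$ gives $\operatorname{Tr}E_j(E_WY^2E_W)^{1/2}=\kappa(j,W)$. So, by (11),
$$\operatorname{Tr}\tilde\rho^{1/2}\tilde\sigma^{1/2}=\Big(\frac{\bar w}{\sqrt n}\Big)^{1/2}\sum_{j\in W}e^{-\omega(j-a)/2}\kappa(j,W)\le\frac C{\sqrt n}.$$
Both claims follow, since $\tilde\sigma\ge\bar w\,n^{-1/2}e^{\omega a}\sigma_nE_W$ by (7). ∎

Next we combine windows. Simply adding their tests would accumulate a type I error of order $n^{-1/2}$ from each window. We avoid this by measuring the rejected part of each window once more.

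**Lemma 6.** *Let $a_1<\dots<a_m$ be integers, let $a_{m+1}=\infty$, and put $w_k=a_{k+1}-a_k$. There are commuting projectors $T^{(1)},\dots,T^{(m)}$ with*
$$\operatorname{Tr}\rho_n(\mathbb 1-T^{(k)})\le\Phi_n(\omega a_k)+\frac C{\sqrt n},\qquad \operatorname{Tr}\sigma_nT^{(k)}\le \frac{Ce^{-\omega a_k}}{\bar w_k}.$$
*The constant does not depend on $m$ or on the $a_k$.*

*Proof.* Let $T_j$ be given by Lemma 5 for the window $W_j=[a_j,a_{j+1})\cap\mathbb Z$, and let $T_j'=E_{W_j}-T_j$. Consider the operator $O_j=\Lambda^{-1}T_j'\rho_nT_j'$ on the range of $T_j'$, and take its spectral projectors within that range. By Lemma 5,
$$\operatorname{Tr}\Lambda O_j^{1/2}=\|T_j'R\|_1\le\|T_j'R^{1/2}\|_2\|R^{1/2}\|_2\le Cn^{-1/4}.$$
For $\eta>0$, let $P_j(\eta)=\{O_j^{1/2}\ge\eta n^{-1/4}\}$. Using (7) for the second line,
$$\operatorname{Tr}\rho_n\big(T_j'-P_j(\eta)\big)\le\eta n^{-1/4}\operatorname{Tr}\Lambda O_j^{1/2}\le C\eta/\sqrt n,$$
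$$\operatorname{Tr}\sigma_nP_j(\eta)\le e^{-\omega a_j}\operatorname{Tr}\Lambda P_j(\eta)\le Ce^{-\omega a_j}/\eta .$$

Put $\eta_{jk}=e^{-\omega(a_j-a_k)/2}$ and
$$T^{(k)}=\sum_{j\ge k}T_j+\sum_{j>k}P_j(\eta_{jk}).$$
These projectors commute. The type I error of $T^{(k)}$ is at most
$$\operatorname{Tr}\rho_n\{S<\omega a_k\}+\operatorname{Tr}RT_k'+\frac C{\sqrt n}\sum_{j>k}\eta_{jk}\le\Phi_n(\omega a_k)+\frac C{\sqrt n}.$$
Its type II error is at most
$$\frac{Ce^{-\omega a_k}}{\bar w_k}+Ce^{-\omega a_k}\sum_{j>k}\eta_{jk}.$$
The last sum is at most $Ce^{-\omega w_k/2}\le C/\bar w_k$. ∎

We call the $a_k$ *edges*. It remains to choose them so as to follow a given curve $\beta$, and we do this at random.

**Choice of the edges.** Let $h=\sqrt{-\beta'}$, using the right derivative, and let $H(u)=\int_u^1h$. Then $h$ is nonincreasing, $\beta(u)=\int_u^1h^2$, and by hypothesis $H\ge\sqrt{b_n}$ on $\mathcal I$. For $i\in\mathbb Z$, put
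$$e_i=\Phi_n(\omega i),\qquad y_i=\sqrt{b_n(e_i)}=n^{-1/4}e^{-\omega i/2}.$$
We have $e_{i+1}-e_i\le c_1/\sqrt n$, where $c_1=\max\{1,\omega/\sqrt{2\pi V}\}$. Let $i_0\le i_1$ be the first and last indices with $e_i\in\mathcal I$. They exist for large $n$.

For $i\ge i_0$, define $u_i\in[\varepsilon_-,1)$ by $H(u_i)=y_i$, and let $\ell_i=u_{i+1}-u_i$. The hypothesis gives
$$e_i\le u_i\qquad(i_0\le i\le i_1). \tag{12}$$
Also, $\int_{u_i}^{u_{i+1}}h=\theta y_i$ with $\theta=1-e^{-\omega/2}$.

For $i_0\le i\le i_1$, draw $U_i$ independently from the density $h/(\theta y_i)$ on $[u_i,u_{i+1})$. Define
$$d_i=1+\Big\lfloor\frac{\gamma\sqrt n\,y_i}{h(U_i)}\Big\rfloor,\qquad \gamma=\frac{\theta e^{-\omega/2}}{2c_1},\qquad v_i=e_{i+d_i}-e_{i+1}.$$
Monotonicity of $h$ gives $h(U_i)\ell_{i+1}\ge\theta y_{i+1}$, so $d_i-1\le\sqrt n\,\ell_{i+1}/(2c_1)$. In particular $d_i\le\sqrt n$ for $n\ge4$. Since $0\le v_i\le c_1(d_i-1)/\sqrt n$, we obtain
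$$v_i\le\tfrac12\ell_{i+1},\qquad \mathrm E\big[v_i\mathbf 1\{U_i<u\}\big]\le\tfrac12\big(\min\{u,u_{i+1}\}-u_i\big)_+ . \tag{13}$$
The second bound follows by integrating $1/h$ against the density of $U_i$.

Set $a_1=i_0$ and $a_{k+1}=a_k+d_{a_k}$, stopping at the first edge that exceeds $i_1$. Let $g$ be a positive integer, to be fixed below. The measurement $M$ draws these edges, records them, and jointly measures the projectors of Lemma 6 for the shifted edges $a_k-g$. It has finitely many outcomes.

Given $\varepsilon\in\mathcal I$, let $a$ be the first edge with $U_a\ge\varepsilon$, or the last edge if there is none. Use the test belonging to $a-g$. This test is based on $M$, because the $U_i$ can be sampled from their conditional law given the recorded edges.

**The type II error.** By Lemma 6, this error is at most
$$Ce^{\omega g}\left(\sum_{i=i_0}^{i_1}\mathrm E\Big[\frac{e^{-\omega i}}{d_i}\mathbf 1\{U_i\ge\varepsilon\}\Big]+\frac{e^{-\omega(i_1+1)}}{\sqrt n}\right).$$
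Since $e^{-\omega i}/d_i\le y_ih(U_i)/\gamma$, the sum is at most $(\gamma\theta)^{-1}\int_\varepsilon^1h^2=\beta(\varepsilon)/(\gamma\theta)$. The last term equals $b_n(e_{i_1+1})$, which is at most $b_n(\varepsilon)\le F_\beta(\varepsilon)\le\beta(\varepsilon)$. So the type II error is at most $Ce^{\omega g}\beta(\varepsilon)$.

**The type I error.** We first show that
$$\mathrm E\,e_a\le\varepsilon+2c_1/\sqrt n. \tag{14}$$
If $u_{i_0}\ge\varepsilon$, then $a=i_0$ and $e_a\le\varepsilon_-+c_1/\sqrt n$. Otherwise, let $j\le i_1$ be the largest index with $u_j<\varepsilon$. We use the conventions $u_{i_0-1}=u_{i_0}$ and $\ell_{i_0-1}=v_{i_0-1}=0$.

Either $a=i_0$, in which case $e_a\le u_{j-1}$, or $a=i+d_i$ for some $i\le j$ with $U_i<\varepsilon$. In the latter case $e_a=e_{i+1}+v_i$. If $i\le j-2$, then (12) and (13) give
$$e_a\le u_{i+1}+\tfrac12\ell_{i+1}\le u_{j-1}+\tfrac12\ell_{j-1}.$$
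If $i\in\{j-1,j\}$, then $e_{i+1}\le u_{j-1}+2c_1/\sqrt n$. In all cases,
$$e_a\le u_{j-1}+\tfrac12\ell_{j-1}+v_{j-1}+v_j\mathbf 1\{U_j<\varepsilon\}+2c_1/\sqrt n .$$
By (13), the expectation of the right side is at most $u_j+\frac12(\varepsilon-u_j)+2c_1/\sqrt n$. This proves (14).

For large $n$, (14) and Markov's inequality show that $e_a\in[\varepsilon_-,(1+\varepsilon_+)/2]$ with probability at least $c$. On this event $e_a-e_{a-g}\ge cg/\sqrt n$, provided that $n$ is large in terms of $g$. The constant $c$ here does not depend on $g$. By Lemma 6, the type I error is at most
$$\mathrm E\,e_{a-g}+\frac C{\sqrt n}\le\varepsilon+\frac{C-cg}{\sqrt n}.$$
Fixing $g\ge C/c$ completes the proof of the achievability part. ∎

### 3.3. Proof of the optimality part

Li [8] truncates each eigenvector of $\rho_n$ by discarding the components on which the eigenvalue ratio is below a threshold $e^t$. For commuting states, the discarded part of $\rho_n$ is dominated by $e^t\sigma_n$. For noncommuting states, a small modification of the truncation gains a factor $\sqrt n$.

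**Lemma 7.** *For every real $t$, there are matrices $X,Z$ with $\rho_n^{1/2}=X+Z$ and*
$$\|X\|_2^2\le1-\Phi_n(t)+\frac C{\sqrt n},\qquad ZZ^*\le\frac{Ce^t}{\sqrt n}\,\sigma_n .$$

*Proof.* For integers $i$, let $P_i$ and $Q_i$ be the spectral projectors of $\rho_n$ and $\sigma_n$ for the interval $(e^{-\omega(i+1)},e^{-\omega i}]$. The maps
$$\mathcal E_k(U)=\sum_iQ_{i+k}UP_i\qquad(k\in\mathbb Z)$$
are mutually orthogonal projections for the Hilbert–Schmidt inner product. They sum to the identity on matrices of the form $A\rho_n^{1/2}$.

Put $k_0=\lceil t/\omega\rceil+1$ and $X_0=\sum_{k\ge k_0}\mathcal E_k(\rho_n^{1/2})$. On the blocks in $\mathcal E_k$, the ratio of the eigenvalues of $\rho_n$ and $\sigma_n$ exceeds $e^{\omega(k-1)}$. Hence, by (5),
$$\|X_0\|_2^2\le\Pr\{L_n\ge t\}\le1-\Phi_n(t)+C/\sqrt n. \tag{15}$$

Let $N=n(K^*K+KK^*)$, so that $\operatorname{Tr}\rho_nN\le C$ by (6). Define $\Pi_0=\{N\le1\}$ and $\Pi_l=\{4^{l-1}<N\le4^l\}$ for $l\ge1$. Markov's inequality, and Lemma 3 with $S=-\log\sigma_n$, give
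$$\operatorname{Tr}\rho_n\Pi_l\le C4^{-l},\qquad\|Q_j\Pi_l\|^2\le C2^l/\sqrt n\quad\text{for all }j .$$

Put $B_{kl}=\mathcal E_k(\Pi_l\rho_n^{1/2})$, so that $\rho_n^{1/2}=\sum_{k,l}B_{kl}$. Then
$$\|B_{kl}\|_2^2\le\frac{C2^l}{\sqrt n}\sum_i\|\Pi_l\rho_n^{1/2}P_i\|_2^2\le\frac{C2^{-l}}{\sqrt n}. \tag{16}$$
The blocks of $B_{kl}$ have mutually orthogonal domains and mutually orthogonal ranges, so
$$\|\sigma_n^{-1/2}B_{kl}\|=\max_i\|\sigma_n^{-1/2}Q_{i+k}\Pi_l\rho_n^{1/2}P_i\|\le Ce^{\omega k/2}\,2^{l/2}\,n^{-1/4}. \tag{17}$$

Choose an integer $g_0$ with $e^{\omega g_0}\ge4$, and define
$$Z=\sum_{l\ge0}\ \sum_{k<k_0-g_0l}B_{kl},\qquad X_1=\sum_{l\ge1}\ \sum_{k_0-g_0l\le k<k_0}B_{kl},\qquad X=X_0+X_1 .$$
Then $X+Z=\rho_n^{1/2}$. Summing (17) gives
$$\|\sigma_n^{-1/2}Z\|\le Ce^{t/2}n^{-1/4}\sum_l2^{-l/2},$$
which is the claim about $Z$.

By (16) and orthogonality in $k$,
$$\|X_1\|_2\le Cn^{-1/4}\sum_l(g_0l\,2^{-l})^{1/2}\le Cn^{-1/4}.$$
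The matrices $X_0$ and $X_1$ involve disjoint sets of indices $k$, so $\|X\|_2^2=\|X_0\|_2^2+\|X_1\|_2^2$. The claim about $X$ follows from (15). ∎

Now let $M$ be any measurement and let $\varepsilon\in\mathcal I$. Put $x_k=\|M_k^{1/2}X\|_2$ and $z_k=\|M_k^{1/2}Z\|_2$. Then
$$\sqrt{p_k}\le x_k+z_k,\qquad\sum_kx_k^2=\|X\|_2^2,\qquad z_k^2\le Ce^tn^{-1/2}q_k .$$
The first inequality implies $p_k\le x_k^2+2\sqrt{p_k}\,z_k$. This is immediate if $z_k\ge\sqrt{p_k}$, and otherwise it follows by squaring $\sqrt{p_k}-z_k\le x_k$.

Multiply by the weights $\pi_k$ in (3) and sum over $k$:
$$1-\varepsilon\le1-\Phi_n(t)+\frac{C}{\sqrt n}+Ce^{t/2}n^{-1/4}\sqrt{F_{\beta_M}(\varepsilon)} .$$
Take $t=t_n(\varepsilon)+c_2$, with a constant $c_2$ so large that $\Phi_n(t)-C/\sqrt n\ge\varepsilon+1/\sqrt n$ for all $\varepsilon\in\mathcal I$ and all large $n$. We obtain
$$\sqrt{F_{\beta_M}(\varepsilon)}\ge c\,n^{-1/4}e^{-t_n(\varepsilon)/2}=c\sqrt{b_n(\varepsilon)},$$
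which is the optimality part. ∎

## 4. The cost of several significance levels

For a set of levels $\mathcal L\subseteq\mathcal I$, define
$$r_n(\mathcal L)=\inf_M\ \sup_{\varepsilon\in\mathcal L}\ \log\frac{\beta_M(\varepsilon)}{\beta_n^*(\varepsilon)} .$$
This is the loss from measuring before knowing which level in $\mathcal L$ will be used. It is zero for commuting states, where a common eigenbasis is optimal at every level.

**Theorem 8.** *Under the assumptions of Theorem 2, the following hold for $n\ge n_0$. The remainders are bounded in terms of $\rho,\sigma,\mathcal I$ alone.*

*(a) For the whole interval,*
$$r_n(\mathcal I)=\tfrac12\log n+O(1).$$

*(b) If $\mathcal L$ consists of $m\ge2$ equally spaced points from $\varepsilon_-$ to $\varepsilon_+$, then*
$$r_n(\mathcal L)=\min\{\log m,\ \tfrac12\log n\}+O(1).$$

*(c) If $\mathcal L=\{\varepsilon,\varepsilon+\delta\}\subset\mathcal I$ with $\delta>0$, then*
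$$r_n(\mathcal L)=\min\Big\{\log\frac1\delta,\ \sqrt{nV}\big(\Phi^{-1}(\varepsilon+\delta)-\Phi^{-1}(\varepsilon)\big)\Big\}+O(1).$$

The loss in (c) is not monotone in $\delta$. Very close levels can share a test, and well separated levels interfere little. The worst spacing is of order $\log n/\sqrt n$, where the loss is $\frac12\log n-\log\log n+O(1)$.

*Proof.* Put $a(\varepsilon)=\lfloor t_n(\varepsilon)/\omega\rfloor-g$. For a large constant $g$ and all large $n$, the test of Lemma 6 at the edge $a(\varepsilon)$ has type I error at most $\varepsilon$, for every $\varepsilon\in\mathcal I$.

A single edge gives $\beta_n^*\le Cb_n$, and Theorem 2 with (4) gives $\beta_n^*\ge cb_n$. This recovers (2) for noncommuting states, and lets us replace $\beta_n^*$ by $b_n$ in the definition of $r_n$.

We first prove the upper bounds. Taking every integer from $a(\varepsilon_-)$ to $a(\varepsilon_+)$ as an edge gives one measurement with $\beta_M\le Ce^{-t_n}$ on $\mathcal I$. Hence
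$$r_n(\mathcal L)\le\tfrac12\log n+C\qquad\text{for every }\mathcal L\subseteq\mathcal I. \tag{18}$$

Suppose that all gaps in $\mathcal L$ are at least $\delta$. If $\delta\sqrt n$ exceeds a suitable constant, the edges $a(\varepsilon)$, $\varepsilon\in\mathcal L$, are distinct and satisfy $\bar w_k\ge c\delta\sqrt n$. Lemma 6 then gives
$$r_n(\mathcal L)\le\log(1/\delta)+C.$$
For smaller $\delta$, the same bound follows from (18). Finally, in case (c) we may use the optimal test for level $\varepsilon$ at both levels, which gives $r_n(\mathcal L)\le t_n(\varepsilon+\delta)-t_n(\varepsilon)+C$. This proves all the upper bounds.

For the lower bounds, take any $\varepsilon_1<\dots<\varepsilon_m$ in $\mathcal L$ and put $\varepsilon_{m+1}=1$. Theorem 2 and (4) give
$$e^{-r_n(\mathcal L)/2}\le C\sum_{k=1}^m\sqrt{\varepsilon_{k+1}-\varepsilon_k}\;e^{-(t_n(\varepsilon_k)-t_n(\varepsilon_1))/2}. \tag{19}$$
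With two levels, this proves (c).

In case (b), suppose first that $m\le\sqrt n$. Consecutive values $t_n(\varepsilon_k)$ then differ by at least $c$. So the right side of (19) is at most $Cm^{-1/2}+Ce^{-c\sqrt n}\le Cm^{-1/2}$.

If $m>\sqrt n$, keep every $\lceil m/\sqrt n\rceil$-th level. The gaps are then of order $n^{-1/2}$, and the same estimate bounds the right side of (19) by $Cn^{-1/4}$. This proves (b). The lower bound in (a) follows, because $\mathcal I$ contains these sets. ∎

## 5. Concluding remarks

For a pure null hypothesis, the optimality part has an exact form at every sample size:
$$\min_MF_{\beta_M}(\varepsilon)=(1-\varepsilon)\,\beta_n^*(\varepsilon),\qquad 0<\varepsilon<1. \tag{20}$$
To see this, let $\rho_n=|\psi\rangle\langle\psi|$. Every $A\ge0$ satisfies $A|\psi\rangle\langle\psi|A\le\langle\psi|A|\psi\rangle A$. Hence $\|\sigma_n^{1/2}M_k\psi\|\le\sqrt{p_kq_k}$. By (3), the operator $T=\sum_k\pi_kM_k$ therefore satisfies $\|\sigma_n^{1/2}T\psi\|^2\le F_{\beta_M}(\varepsilon)$.

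The operator $T|\psi\rangle\langle\psi|T/(1-\varepsilon)$ is at most $T$, so it is a test. Its type I error is $\varepsilon$, and its type II error is $\|\sigma_n^{1/2}T\psi\|^2/(1-\varepsilon)$. This proves the lower bound in (20), and the optimal two-outcome measurement attains it. For mixed states we have not determined the best constants in Theorem 2.

The constants necessarily deteriorate as the pair approaches a commuting one, since the loss in Theorem 8 then disappears. In the proof, noncommutativity enters through the single nonzero matrix element $z$. It forces every eigenvector of $\rho_n$ that is nearly fixed by $J$ to spread over at least about $\sqrt n$ spectral cells of $\log\sigma_n$. Lemma 5 uses this spreading to reduce the type II error in proportion to the width of a window. Lemma 7 shows that a measurement which resolves the levels more finely must give up that reduction.

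## Appendix: Proof of lemmas

*Proof of Lemma 3.* Let $P=\{S<s\}$ and $P'=\{S<s+\omega\}$. The commutation relation gives $JP=P'J$, and therefore
$$Q=P'-P=KP-P'K .$$
Thus $\|QU\|_2^2=\langle K^*U,PU\rangle-\langle P'U,KU\rangle$, and the Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Lemma 4.* Order the eigenvalues of $\rho$ so that $\lambda_1\ge\dots\ge\lambda_d$. By Schur–Weyl duality, $(\mathbb C^d)^{\otimes n}$ is an orthogonal sum of irreducible $\mathfrak{gl}_d$-modules $\mathcal U_\nu$, with multiplicities. Here $\nu$ is the highest weight with respect to the basis $\varphi_x$. These modules are invariant under $\rho_n$, $\sigma_n$ and $J$.

Let $\Lambda$ act on each copy of $\mathcal U_\nu$ as the scalar $\lambda^\nu=\prod_x\lambda_x^{\nu_x}$, with $0^0=1$. Then $\Lambda$ commutes with these three operators.

Put $\Theta_{yx}=\sum_i(|\varphi_y\rangle\langle\varphi_x|)_i$. Let $\mathcal U_\nu^0$ be the subspace generated from the highest weight vector by those $\Theta_{yx}$ with $\lambda_y=\lambda_x$. These generators commute with $\rho_n$, so $\rho_n=\lambda^\nu$ on $\mathcal U_\nu^0$.

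By the Poincaré–Birkhoff–Witt theorem, $\mathcal U_\nu$ is spanned by the ordered monomials $\prod\Theta_{yx}^{m_{yx}}$, taken over the pairs with $\lambda_y<\lambda_x$, applied to a basis of $\mathcal U_\nu^0$. For such pairs, $\rho_n\Theta_{yx}=(\lambda_y/\lambda_x)\Theta_{yx}\rho_n$. So each spanning vector is either zero or an eigenvector of $\rho_n$ with eigenvalue $\lambda^\nu\prod(\lambda_y/\lambda_x)^{m_{yx}}$.

It follows that $\rho_n\le\Lambda$. It also follows that, for $0<s<1$,
$$\operatorname{Tr}_{\mathcal U_\nu}\rho_n^s\Lambda^{1-s}\le\lambda^\nu\dim\mathcal U_\nu^0\prod_{\lambda_y<\lambda_x}\frac1{1-(\lambda_y/\lambda_x)^s}\le C_s\operatorname{Tr}_{\mathcal U_\nu}\rho_n .$$
Summing over all modules gives
$$\operatorname{Tr}\rho_n^s\Lambda^{1-s}\le C_s. \tag{21}$$
The case $s=1/4$ is the bound $\operatorname{Tr}Y\le C$.

For $G=K$ or $K^*$, (6) gives $\operatorname{Tr}\rho_n(G^*G)^8\le Cn^{-8}$. The same bound holds for $G=|J|-\mathbb 1$, because
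$$(|J|-\mathbb 1)^{16}\le(J^*J-\mathbb 1)^{16}=(K+K^*+K^*K)^{16}.$$

Take a joint eigenbasis $\{\xi\}$ of $\rho_n$ and $\Lambda$, with eigenvalues $\rho_\xi$ and $\Lambda_\xi$. Hölder's inequality with exponents $8/7$ and $8$, followed by Jensen's inequality $\langle\xi|G^*G|\xi\rangle^8\le\langle\xi|(G^*G)^8|\xi\rangle$, gives
$$\operatorname{Tr}YG^*G=\sum_{\rho_\xi>0}\rho_\xi\Big(\frac{\Lambda_\xi}{\rho_\xi}\Big)^{3/4}\langle\xi|G^*G|\xi\rangle\le\big(\operatorname{Tr}\rho_n^{1/7}\Lambda^{6/7}\big)^{7/8}\big(\operatorname{Tr}\rho_n(G^*G)^8\big)^{1/8}.$$
By (21), the right side is at most $C/n$. ∎
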